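# LOSS FUNCTIONS AND THE CONSISTENCY OF BAYES ESTIMATES WHEN THE PSEUDOTRUE PARAMETER IS NOT UNIQUE

Claude

*Autonomous unpublished manuscript*

In an incorrect model with several pseudotrue parameters, the posterior mean may be strongly inconsistent although the MLE is consistent. We ask whether another loss function removes this defect. Under the regularity conditions of Bunke and Milhaud (1998) the answer is yes for a real parameter: the loss $|t-\theta|^\alpha$ with $0<\alpha<1$ always gives strong consistency. In dimension $d\ge2$ the answer is no. We construct one identifiable normal regression model in which every lower semicontinuous loss obeying their power bounds, combined with any prior having a continuous, positive and polynomially bounded density, gives strongly inconsistent estimates under some true distribution. The loss need not be symmetric or invariant.

Further, we study the critical exponent below which the loss $\|t-\theta\|^\alpha$ gives strong consistency in all regular problems with at most $k$ pseudotrue parameters. It equals $2\log\frac{k}{k-1}\big/\log\frac{2k}{k-1}$ for $d\ge k-1$. It is of order $1/k$ for every $d\ge3$, and of order $(\log k)/k$ in the plane.

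*AMS subject classifications.* 62F12, 62F15, 62C10, 31C15.

*Key words and phrases.* Consistency, incorrect parametric models, loss function, maximum principle.

## 1. Introduction

When a parametric model is incorrect, the posterior distribution concentrates on the set $\Theta_G$ of pseudotrue parameters, which minimize the Kullback–Leibler divergence from the true distribution $G$; see Berk (1966) and, for infinite-dimensional models, Kleijn and van der Vaart (2006). If $\Theta_G$ has more than one point, the posterior may oscillate forever, as in the examples of Berk (1966) and Diaconis and Freedman (1986).

Bunke and Milhaud (1998), referred to below as B–M, proved two contrasting results about point estimates. If $\Theta_G$ is a single point, the Bayes estimators for a large class of loss functions are strongly consistent. In a normal model with two pseudotrue values, however, the posterior mean accumulates at every point between them, while the MLE and the posterior mode approach $\Theta_G$. Other work on general losses, such as Brand and Hendrey (2019) and Requadt, Li and Munk (2025), concerns convergence to a single parameter value. The mode does not show that a good loss exists, since it does not minimize an expected loss over rich classes of distributions [Heinrich (2014)].

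This leaves two problems, of which we know no earlier treatment.

1. Decide whether some loss function makes the consistency theorem of B–M true without the uniqueness assumption.
2. Find how sharply peaked a power loss has to be when there are at most $k$ pseudotrue values.

Theorem 2.1 reduces both problems to the question whether Bayes actions lie in the support of the distribution from which they are computed. For the kernel $-L$ this is a form of the maximum principle of Frostman (1935). It holds for suitable losses on the line. Theorem 3.1, our main result, shows that in dimension $d\ge2$ it fails for every lower semicontinuous loss in the class of B–M, and that the failure produces inconsistency in one fixed model. Theorem 4.1 treats the second problem. Losses that are not lower semicontinuous, for which Bayes estimates need not exist even on a compact parameter set, are not considered.

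The closest impossibility result known to us is due to Blau and Michaeli (2018). They show that, for noninvertible observations, no loss makes the distribution of the Bayes estimator equal to the prior in a way that is stable under perturbations. Membership of the support is a different requirement, and it can be met when $d=1$.

We now fix the notation. The observations $X_1,X_2,\dots$ are i.i.d. with distribution $G$. The model consists of densities $p_\theta$, $\theta\in\Theta\subset R^d$, and $G$ has density $g$, all w.r.t. a $\sigma$-finite measure $\nu$. The norm is Euclidean. We put

$$K(\theta)=E\log[g(X_1)/p_\theta(X_1)],\qquad \Theta_G=\operatorname{argmin}K,\qquad d_G(\theta)=\operatorname{dist}(\theta,\Theta_G).$$

The prior $\xi$ may be improper, but the posterior $P_n$ is assumed a.s. proper for large $n$. For a loss $L$ and a probability measure $\mu$ let

$$R_\mu(t)=\int L(t,\theta)\,d\mu(\theta).$$

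A pseudo-Bayes estimator $\hat\theta_n$ minimizes $R_n=R_{P_n}$ over $\Theta$. It is *strongly consistent* if $d_G(\hat\theta_n)\to0$ a.s.

EXAMPLE 1. On the line, the risk for $|t-\theta|^{1/2}$ is strictly concave between the atoms of a discrete distribution, so it is minimal at an atom. In the plane, let $\mu$ be uniform on the vertices of an equilateral triangle with unit sides. Under $\|t-\theta\|^\alpha$ a vertex has risk $2/3$ and the center has risk $3^{-\alpha/2}$. The center is better as soon as $\alpha>0.738\ldots$, although the loss is then still a concave function of the distance if $\alpha\le 1$.

## 2. Consistency

Conditions A1–A6 are those of B–M. The constants $c,c_i,b_i$ are positive.

**A1:** $\Theta$ is closed and convex and has interior points. The function $p_\theta(x)$ is bounded, and $\{x:p_\theta(x)>0\}$ does not depend on $\theta$.

**A2:** Every $\theta$ has a neighborhood over which $\sup_t|\log(g/p_t)|$ is $G$-integrable.

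**A3:** $p_\theta(x)$ is continuously differentiable in $\theta$, and $\int\|\partial_\theta\log p_\theta\|^{4(d+1)}p_\theta\,d\nu<c(1+\|\theta\|^{b_0})$.

**A4:** $\int(p_\theta g)^{1/2}d\nu<c\|\theta\|^{-b_1}$.

**A5:** The ball with center $\theta\in\Theta$ and radius $r>0$ has positive prior mass, at most $cr^{b_2}(1+(\|\theta\|+r)^{b_3})$.

**A6:** $L$ is measurable and $(c_1\|t-\theta\|^{b_4})\wedge c_2\le L(t,\theta)\le c_3\|t-\theta\|^{b_5}$.

For the positive results we add:

**A7:** $L$ is continuous, and $\inf_{\theta\in C}L(t,\theta)\to\infty$ as $\|t\|\to\infty$ in $\Theta$, for each compact $C\subset\Theta$.

A problem satisfying A1–A5 is called *regular*. Theorem 2.1 of B–M states that in a regular problem $\Theta_G$ is nonempty and compact, and

$$\int d_G^{\,p}\,dP_n\to0\quad\text{a.s. for every }p>0.\tag{2.1}$$

For $2\le k\le\infty$ we call $L$ *$k$-consistent* on $\Theta$ if its pseudo-Bayes estimators are strongly consistent in every regular problem on $\Theta$ with at most $k$ pseudotrue values. The case $k=\infty$ imposes no restriction on $\Theta_G$. We compare this property with a weak and a strict maximum principle.

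**(MP$_k$)** $R_\mu(t)\ge\min_{\operatorname{supp}\mu}R_\mu$ for all $t$ and all $\mu$ whose support is finite and has at most $k$ points.

**(SP$_k$)** $R_\mu(t)>\min_{\operatorname{supp}\mu}R_\mu$ for all $t\notin\operatorname{supp}\mu$ and all $\mu$ whose support is compact and has at most $k$ points.

THEOREM 2.1. *Let $\Theta$ be as in* A1, *let $L$ satisfy* A6 *and* A7, *and let $2\le k\le\infty$. Each of the following statements implies the next.*

(i) *$L$ satisfies* (SP$_k$).

(ii) *$L$ is $k$-consistent.*

(iii) *$L$ satisfies* (MP$_k$).

(iv) *$L^\gamma$ satisfies* (SP$_k$) *for every $0<\gamma<1$.*

*In particular,* (MP$_k$) *holds if and only if $L^\gamma$ is $k$-consistent for every $0<\gamma<1$.*

PROOF. Assume (i), and fix a sample sequence on which (2.1) holds for all $p$. The posteriors are tight and their moments of each order are eventually bounded. By A6, $R_n(t)$ is eventually bounded for each fixed $t$. With $C=\{d_G\le1\}$ we have $R_n(t)\ge P_n(C)\inf_CL(t,\cdot)$. Hence, by A7, minimizers exist for large $n$ and stay bounded.

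Every subsequence therefore has a further subsequence along which $\hat\theta_n\to t$ and $P_n\Rightarrow\mu$, where $\operatorname{supp}\mu\subset\Theta_G$. Continuity and uniform integrability give $R_n(\hat\theta_n)\to R_\mu(t)$, and $R_n(s)\to R_\mu(s)$ for every $s$. Thus $t$ minimizes $R_\mu$, and (SP$_k$) gives $t\in\Theta_G$. This proves (ii).

If (iii) fails, Lemma A.2 with Lebesgue measure as the prior supplies a regular problem contradicting (ii). Lemma A.1 shows that (iii) implies (iv). For the last assertion, apply the implications to $L^\gamma$, which also satisfies A6 and A7, and let $\gamma\to1$ in (MP$_k$). □

COROLLARY 2.2. *If $d=1$ and $0<\alpha<1$, the pseudo-Bayes estimators for $|t-\theta|^\alpha$ are strongly consistent in every regular problem.*

PROOF. A finitely supported distribution has a median at one of its atoms. So $|t-\theta|$ satisfies (MP$_\infty$). □

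In particular, such a loss removes the inconsistency in the example of Section 3 of B–M.

## 3. Inconsistency of Bayes estimators in two or more dimensions

We first describe the model, which makes sense for every $d\ge1$. Let $\Theta$ be as in A1 and write $\theta=(u,v)\in R\times R^{d-1}$.

Consider all lists $z=(\theta_1,\dots,\theta_k;\kappa_1,\dots,\kappa_k)$ with $k\ge2$, where the $\theta_j=(u_j,v_j)$ are rational interior points of $\Theta$ with distinct $u_j$, and the $\kappa_j$ are positive rationals. We number these lists by the positive integers. For each $z$ choose

- a smooth function $a_z:R\to R$ whose zeros are exactly the $u_j$, with $|a_z'(u_j)|=\kappa_j$ and with $|a_z(u)|=|u|$ for large $|u|$;
- a smooth, compactly supported function $b_z:R\to R^{d-1}$ with $b_z(u_j)=v_j$.

Put

$$e(\theta)=\frac{(1,u)}{\sqrt{1+u^2}},\qquad h_z(\theta)=(a_z(u),\,v-b_z(u)),\qquad m_z=(e,h_z).$$

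The map $m_z:R^d\to R^{d+2}$ is injective and has a bounded derivative. Choose probabilities $\pi_z>0$ with $\sum_z\pi_z\sup\|m_z'\|^{4(d+1)}<\infty$. The model for $X=(Z,Y)$ is

$$P_\theta(Z=z)=\pi_z,\qquad Y\mid Z=z\ \sim\ N(m_z(\theta),I).\tag{3.1}$$

Under the true distribution $G_z$ we have $Z=z$ and $Y\sim N(0,I)$.

Conditions A1 and A2 are immediate, and A3 follows from the choice of $\pi_z$. The integral in A4 equals $\pi_z^{1/2}\exp(-\|m_z(\theta)\|^2/8)$, and $\|h_z(\theta)\|\ge\|\theta\|-C_z$, so A4 holds. Finally,

$$K(\theta)=-\log\pi_z+\tfrac12+\tfrac12\|h_z(\theta)\|^2,\qquad \Theta_{G_z}=\{\theta_1,\dots,\theta_k\}.$$

The MLE is strongly consistent under each $G_z$ [see (A.3)]. A prior with a continuous, positive and polynomially bounded Lebesgue density on $\Theta$ satisfies A5.

THEOREM 3.1. *Let $d\ge2$. Let $L$ be lower semicontinuous on $\Theta\times\Theta$ and satisfy* A6. *Let the prior have a continuous, positive and polynomially bounded density. Then there are $z$ and $\varepsilon>0$ such that, in the model* (3.1) *under $G_z$, almost surely for infinitely many $n$ no minimizer of $R_n$ lies within $\varepsilon$ of $\Theta_{G_z}$. Hence every pseudo-Bayes estimator satisfies*

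$$\limsup_{n\to\infty}d_G(\hat\theta_n)>0\quad a.s.$$

*The number of pseudotrue values needed is bounded in terms of $\Theta$ and the constants in* A6.

The model is chosen before the loss and the prior. Adapting either of them to the model therefore does not help. The proof rests on the following deterministic fact, which requires no continuity. A set is called $\eta$-dense in $Q$ if the open balls of radius $\eta$ about its points cover $Q$.

PROPOSITION 3.2. *Let $d\ge2$ and $Q=[0,1]^d$, and let $L:Q\times Q\to[0,\infty)$ satisfy the inequalities of* A6. *There is an $\eta>0$, depending only on $d$ and the constants in* A6, *such that every finite $\eta$-dense set $F\subset Q$ carries a probability measure $\mu$ with*

$$\min_FR_\mu<\min_{\operatorname{supp}\mu}R_\mu .$$

The proof is in Appendix A.2. If the conclusion failed, duality would give a Markov chain on $F$ that visits any nearby point before it travels far. Such a chain goes back and forth many times between neighboring points. In dimension two this forces more quadratic variation than bounded submartingales can have. The classical analogue is that planar Brownian motion does not hit points.

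PROOF OF THEOREM 3.1. After a translation and a change of scale, $Q$ lies in the interior of $\Theta$. Take $\eta$ from Proposition 3.2. For a suitable $N=N(\eta,d)$, the $\eta$-dense $N$-tuples of distinct interior points of $Q$ form a nonempty open set.

The points of continuity of a real lower semicontinuous function on $\Theta\times\Theta$ form a residual set. By Baire's theorem we may therefore choose the tuple so that $L$ is continuous at every pair of distinct members. Let $F$ be the set of its members. Proposition 3.2 gives $\mu$ and $t_0\in F\setminus\operatorname{supp}\mu$ with $R_\mu(t_0)<\min_{\operatorname{supp}\mu}R_\mu$. Since $L(t_0,\cdot)$ is continuous at the atoms of $\mu$, Lemma A.2 applies. □

REMARK 1. The model is built for this purpose: its posterior weights are driven by a recurrent planar random walk. As in the example of B–M, the failure is established along a subsequence. If the two coordinates $e$ are deleted, A1–A4 remain true and the proof of Lemma A.2 applies to the whole sequence. The estimators are then not even weakly consistent, but the pseudotrue values can no longer be distinguished by data from $G_z$.

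REMARK 2. It matters that the loss is finite on the diagonal. Consider a regular problem with compact $\Theta$, $d\ge2$ and a bounded prior density. Then the Riesz loss $-\|t-\theta\|^{-\beta}$ with $d-2<\beta<d$ gives strong consistency, by Frostman's classical argument.

Indeed, let $A=\{\theta\in\Theta:d_G(\theta)\le\varepsilon\}$. By the uniform strong law, the posterior density a.s. tends to zero uniformly on $\Theta\setminus A$. Hence $-R_n$ is uniformly within $o(1)$ of $U_n(t)=\int_A\|t-\theta\|^{-\beta}dP_n$. This function is continuous on $R^d$, is subharmonic off $A$ and vanishes at infinity, so it attains its maximum on $A$. The kernel has a strictly positive Laplacian off the origin. So for $t\in\Theta$ with $\operatorname{dist}(t,A)\ge2\varepsilon$, the mean of $U_n$ over the sphere of radius $\varepsilon$ about $t$ exceeds $U_n(t)$ by at least $cP_n(A)$, with $c>0$ independent of $t$ and $n$. For large $n$ no such $t$ minimizes $R_n$.

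## 4. Power losses and the number of pseudotrue parameters

### 4.1. The critical exponent

For finite $k\ge2$, let $\alpha(k,d)$ be the supremum of the $\alpha>0$ for which $\|t-\theta\|^\alpha$ satisfies (MP$_k$) on $R^d$. A violation of (MP$_k$) is a finite configuration, which can be shrunk and translated into any $\Theta$ with interior points. Theorem 2.1 therefore shows, for every $\Theta$ as in A1, that

$$\|t-\theta\|^\alpha\ \text{ is $k$-consistent if }\alpha<\alpha(k,d),\ \text{ and is not $k$-consistent if }\alpha>\alpha(k,d).$$

We make no claim at the critical value itself. In location theory, minimizing $R_\mu$ for such a loss is known as the generalized Weber problem [Cooper (1968)]. Put

$$\alpha_k=\frac{2\log[k/(k-1)]}{\log[2k/(k-1)]}.$$

Thus $\alpha_2=1$, $\alpha_3\approx0.738$, $\alpha_4\approx0.587$, and $\alpha_k\sim2/(k\log2)$.

### 4.2. Its value

THEOREM 4.1. *For every $k\ge2$ the following hold.*

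(i) $\alpha(k,1)=1$.

(ii) *$\alpha(k,d)\ge\alpha_k$ for all $d$, with equality if $d\ge k-1$.*

(iii) *$1/k\le\alpha(k,d)\le6/(k-1)$ for all $d\ge3$.*

(iv) *There are absolute constants $c,C>0$ with*

$$c\,\frac{\log k}{k}\le\alpha(k,2)\le C\,\frac{\log k}{k}.$$

PROOF. (i) The exponent $1$ satisfies (MP$_k$) on the line. For $\alpha>1$ the midpoint of two equal atoms is better than either atom. This example also shows that $\alpha(k,d)\le1$ for all $d$.

(ii) Let $\alpha<\alpha_k$. This is equivalent to $(k-1)\lambda<1$, where $\lambda=2^{\alpha/(2-\alpha)}-1$. For at most $k$ numbers $y_i$ we have $\sum_{i\ne j}y_iy_j\le(k-1)\sum y_i^2$. So the right side of (A.9) in Lemma A.3 is positive, and every point outside the support has larger risk than some atom.

For $d\ge k-1$, take the uniform distribution on the vertices of a regular simplex with $k$ vertices and unit edges. A vertex has risk $(k-1)/k$. The center has risk $[(k-1)/(2k)]^{\alpha/2}$, which is smaller exactly when $\alpha>\alpha_k$.

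(iii) The lower bound follows from $\alpha_k\ge1/k$. For the upper bound, let $x_1,\dots,x_k$ be Fekete points of the unit sphere in $R^3$, that is, points maximizing $\prod_{i<j}\|x_i-x_j\|$. Each $x_i$ maximizes $\sum_{j\ne i}\log\|x-x_j\|$ over the sphere. The spherical mean of each summand is $\log2-\frac12>\frac16$. Hence

$$\sum_{j\ne i}\|x_i-x_j\|^\alpha\ge\sum_{j\ne i}\big(1+\alpha\log\|x_i-x_j\|\big)>(k-1)(1+\alpha/6).$$

For $\alpha\ge6/(k-1)$ the right side is at least $k$. Under equal weights the origin is then better than every atom.

(iv) Take $\alpha=C(\log k)/k$ with $C$ large. If $\alpha\le1$, Lemma A.4 gives a violation with at most $k$ atoms. If $\alpha>1$, the upper bound already follows from the proof of (i).

Conversely, suppose that $\alpha$ violates (MP$_k$). If $\alpha\ge\min(\alpha_0,k^{-1/2})$, with $\alpha_0$ from Lemma A.5, then $\alpha\ge c(\log k)/k$ for a small absolute $c$. Otherwise Lemma A.5 gives $\alpha k\ge c'\log(1/\alpha)\ge\frac12c'\log k$. □

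## APPENDIX

### A.1. Lemmas for Theorems 2.1 and 3.1

The first step of the next proof is the usual duality between maximum principles and balayage; see Choquet and Deny (1957) for finite spaces.

LEMMA A.1. *Let $L\ge0$ be continuous on the square of a metric space and vanish exactly on the diagonal. If $L$ satisfies* (MP$_k$) *and $0<\gamma<1$, then $L^\gamma$ satisfies* (SP$_k$).

PROOF. Let $A=\operatorname{supp}\mu$ be compact with at most $k$ points, and let $t\notin A$. We claim that there is a probability measure $\omega$ on $A$ with

$$\int L(s,\theta)\,d\omega(s)\le L(t,\theta),\qquad\theta\in A.\tag{A.1}$$

If $A$ is finite, (MP$_k$) gives $\min_{s\in A}R_{\mu'}(s)\le R_{\mu'}(t)$ for every $\mu'$ on $A$, and the minimax theorem yields $\omega$. If $A$ is infinite, apply this to increasing finite subsets with dense union and take a weak limit.

By Jensen's inequality, (A.1) also holds for $L^\gamma$. It is then strict at any $\theta_0\in\operatorname{supp}\omega$. For either $L(\cdot,\theta_0)$ is not $\omega$-a.s. constant, so that Jensen's inequality is strict, or it is $\omega$-a.s. equal to $L(\theta_0,\theta_0)=0<L(t,\theta_0)$. By continuity the inequality is strict on a neighborhood of $\theta_0$ in $A$, which has positive $\mu$-mass. Integration w.r.t. $\mu$ shows that the $L^\gamma$-risk of $t$ exceeds the $\omega$-average of the $L^\gamma$-risks of the points of $A$. □

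LEMMA A.2. *Let $d\ge1$. Let $L$ be lower semicontinuous and satisfy* A6, *and let the prior density $f$ be continuous, positive and polynomially bounded. Suppose that $\mu=\sum_{j=1}^kw_j\delta_{\vartheta_j}$ has $k$ distinct atoms, that $R_\mu(t_0)<\min_jR_\mu(\vartheta_j)$, and that $L(t_0,\cdot)$ is continuous at each $\vartheta_j$. Then there are $\varepsilon>0$ and a list $z$ of $k$ points such that, under $G_z$, almost surely for infinitely many $n$ no minimizer of $R_n$ lies within $\varepsilon$ of $\Theta_{G_z}$.*

PROOF. Necessarily $k\ge2$. By the continuity assumptions there are disjoint, bounded, relatively open neighborhoods $B_j$ of the $\vartheta_j$ such that

$$\sum_jw_j\sup_{B_j}L(t_0,\cdot)<\min_i\sum_jw_j\inf_{B_i\times B_j}L.\tag{A.2}$$

Choose $z$ with $\theta_j\in B_j$ and with $\kappa_j$ such that the normalized weights $w_j'\propto f(\theta_j)/\kappa_j$ are close enough to $w_j$ to satisfy (A.2) as well.

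Let $S_n$ be the sum of the first two coordinates of $Y_1,\dots,Y_n$, and let $\bar Y_n$ be the mean of the other $d$ coordinates. Since $\|e\|=1$, the likelihood is proportional to

$$\exp\{\langle e(\theta),S_n\rangle\}\,\exp\{-n\|h_z(\theta)-\bar Y_n\|^2/2\}.\tag{A.3}$$

Almost surely $S_n/n\to0$ and $\bar Y_n\to0$. In particular $h_z$ tends to zero along the MLE, which is therefore strongly consistent.

The planar Gaussian walk $S_n$ is neighborhood recurrent [Chung and Fuchs (1951)]. So a.s. there is a subsequence along which $S_n\to0$. Along it the first factor in (A.3) tends to $1$ uniformly in $\theta$.

The Jacobian of $h_z$ at $\theta_j$ has modulus $\kappa_j$. Hence $h_z$ maps a small neighborhood $N_j\subset B_j$ of $\theta_j$ diffeomorphically onto a neighborhood of $0$. The substitution $y=h_z(\theta)$ gives

$$\Big(\frac n{2\pi}\Big)^{d/2}\int_{N_j}f(\theta)\,e^{-n\|h_z(\theta)-\bar Y_n\|^2/2}\,d\theta\to\frac{f(\theta_j)}{\kappa_j}.$$

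By (2.1), $P_n(\bigcup N_j)\to1$. Thus $P_n(B_j)\to w_j'$ along the subsequence.

By (2.1) and A6, the contribution to $R_n(t_0)$ from outside $\bigcup B_j$ tends to zero. Therefore (A.2), with the weights $w_j'$, gives $R_n(t_0)<\inf_{\bigcup B_i}R_n$ eventually along the subsequence. The set $\bigcup B_i$ is a fixed neighborhood of $\Theta_{G_z}$ in $\Theta$. □

### A.2. Proof of Proposition 3.2

Put $s=1/8$ and

$$\epsilon(\delta)=\Big[\frac{c_3\delta^{b_5}}{(c_1s^{b_4})\wedge c_2}\Big]^{1/2}.$$

We choose the constants in the following order.

- Take $\delta_0\le s$ with $\epsilon(\delta_0)\le\frac12$, and partition $Q$ into $N_0$ cells of diameter at most $\delta_0$.
- Take $\delta_1\le\delta_0$ with $\epsilon(\delta_1)\le\epsilon_1:=1/(40N_0)$, and make a second partition into $N_1$ cells of diameter at most $\delta_1$.
- Take an integer $q$ with $q^2>5N_0N_1+1$.
- Take $\eta\le s/2$ with $\epsilon(2\eta)\le1/(4q)$.

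Let $F$ be finite and $\eta$-dense. Suppose that the conclusion fails, so that $L$ satisfies (MP$_\infty$) on $F$.

*Step 1: a Markov chain.* By Lemma A.1, $\Lambda=L^{1/2}$ satisfies (SP$_\infty$) on $F$. Fix $x\in F$. For every $\mu$ on $F\setminus\{x\}$, some point of $F\setminus\{x\}$ has smaller $\Lambda$-risk than $x$. The gap is bounded away from zero, by compactness of the simplex. The minimax theorem gives a probability vector $p(x,\cdot)$ on $F\setminus\{x\}$ with

$$\sum_tp(x,t)\Lambda(t,y)<\Lambda(x,y)\qquad\text{for all }y\in F\setminus\{x\}.$$

Since the inequalities are strict, we may take all its entries positive.

Let $(Y_n)$ be the irreducible chain with these transition probabilities, and let $T_y$ be the hitting time of $y$. Then $\Lambda(Y_{n\wedge T_y},y)$ is a supermartingale. Optional stopping and A6 give

$$P_x\big(\|Y_n-y\|\ge s\text{ for some }n<T_y\big)\le\epsilon(\|x-y\|).\tag{A.4}$$

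*Step 2: two harmonic functions.* For $i=1,2$, let $A_i$ consist of the points of $F$ whose $i$th coordinate is at most $s$. Let $B_i$ consist of those whose $i$th coordinate is at least $1-s$. Define $\varphi_i(x)$ as the probability, starting from $x$, of hitting $B_i$ before $A_i$.

The function $\varphi_i$ is subharmonic for the chain off $B_i$, and $1-\varphi_i$ is subharmonic off $A_i$. A ball of radius $2s$ cannot meet both sets. Hence

$$\text{on each ball of radius }2s,\text{ either }\varphi_i\text{ or }1-\varphi_i\text{ is subharmonic.}\tag{A.5}$$

Let $\|x-y\|\le s$, and let $\psi$ be whichever of the two functions is subharmonic on the ball of radius $2s$ about $x$. Start the chain at $x$, and stop it when it hits $y$ or reaches distance $s$ from $y$. By (A.4), $\psi(x)\le\psi(y)+\epsilon(\|x-y\|)$. The same argument applies to the same $\psi$ with $x$ and $y$ interchanged. So

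$$|\varphi_i(x)-\varphi_i(y)|\le\epsilon(\|x-y\|),\qquad\|x-y\|\le s.\tag{A.6}$$

*Step 3: many separated values.* Let $(\chi_x)_{x\in F}$ be a continuous partition of unity on $Q$, subordinate to the open $\eta$-balls. Put $\varphi=(\varphi_1,\varphi_2)$ and $\tilde\varphi=\sum_x\chi_x\varphi(x)$.

The coordinate $\tilde\varphi_i$ equals $0$ and $1$ on the two faces of $Q$ orthogonal to the $i$th axis. By the Poincaré–Miranda theorem, applied on a two-dimensional face, $\tilde\varphi$ maps $Q$ onto $[0,1]^2$. By (A.6), every value of $\tilde\varphi$ is within $1/(4q)$ of $\varphi(F)$ in the maximum norm.

Apply this to a $q\times q$ grid of spacing $1/q$. We obtain $q^2$ points of $F$ whose images under $\varphi$ are at mutual distance at least $1/(2q)$. One cell of the first partition contains a set $E$ of at least $q^2/N_0$ of them.

*Step 4: an upper bound on the number of moves in $E$.* Start the chain at some $x_0\in E$. Let $T$ be the first time at which $\|Y_n-x_0\|\ge2s$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which the chain is in $E\setminus\{Y_{\tau_j}\}$. Let $J=\#\{j\ge0:\tau_j<T\}$. Then

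$$\frac{J-1}{4q^2}\le\sum_{j\ge0}\big\|\varphi(Y_{\tau_{j+1}\wedge T})-\varphi(Y_{\tau_j\wedge T})\big\|^2.$$

A submartingale $U_j$ with values in $[0,1]$ satisfies

$$\mathrm E\sum_j(U_{j+1}-U_j)^2\le\sum_j\mathrm E(U_{j+1}^2-U_j^2)\le1.$$

By (A.5) this applies to each coordinate of $\varphi(Y_{\tau_j\wedge T})$, or to one minus that coordinate. Therefore

$$\mathrm EJ\le1+8q^2.\tag{A.7}$$

*Step 5: a lower bound.* At time $T$ the chain is at distance at least $s$ from every point of $E$. So (A.4) gives

$$P_x(T_y<T)\ge1-\epsilon(\|x-y\|),\qquad x,y\in E.$$

All but at most $N_1$ points $x\in E$ share a cell of the second partition with another point $y\in E$. Fix such a pair. The chain reaches $x$ before $T$ with probability at least $\frac12$. From $x$ it completes a round trip through $y$ before $T$ with probability at least $(1-\epsilon_1)^2$.

The first visit to $x$ and the end of each round trip are among the times $\tau_j$. By the strong Markov property, the expected number of $j$ with $\tau_j<T$ and $Y_{\tau_j}=x$ is at least

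$$\frac12\sum_{m\ge0}(1-\epsilon_1)^{2m}\ge\frac1{4\epsilon_1}=10N_0.$$

Summing over $x$ gives $\mathrm EJ\ge10q^2-10N_0N_1>1+8q^2$. This contradicts (A.7). □

### A.3. Lemmas for Theorem 4.1

We use the known inequality [see Jameson (2014)]

$$(a+b)^q\le a^q+b^q+(2^q-2)(ab)^{q/2},\qquad a,b>0,\quad1<q\le2.\tag{A.8}$$

Here is a short proof. The case $q=2$ is an identity. For $q<2$, $x^q$ is a positive multiple of $\int_0^\infty(e^{-sx}-1+sx)s^{-1-q}ds$. So $(a+b)^q-a^q-b^q$ is the same multiple of

$$\int_0^\infty(1-e^{-sa})(1-e^{-sb})s^{-1-q}\,ds.$$

The function $y\mapsto\log(1-\exp(-e^y))$ is concave. Hence the integrand does not decrease when $a$ and $b$ are both replaced by $\sqrt{ab}$, which gives (A.8).

The next lemma averages over the atoms with the weights of the iteration of Weiszfeld (1937).

LEMMA A.3. *Let $0<\alpha\le1$, let $x_j\in R^d$ be finitely many points, and let $R(x)=\sum_jw_j\|x-x_j\|^\alpha$ with $w_j>0$. For $x$ different from all $x_j$, put $r_j=\|x-x_j\|$, $y_j=w_jr_j^{\alpha-1}$ and $\lambda=2^{\alpha/(2-\alpha)}-1$. Then*

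$$\sum_iw_ir_i^{\alpha-2}\,[R(x)-R(x_i)]\ \ge\ \Big(1-\frac\alpha2\Big)\Big[\sum_iy_i^2-\lambda\sum_{i\ne j}y_iy_j\Big].\tag{A.9}$$

PROOF. Take $x=0$. Put $\beta=\alpha/2$, $q=1/(1-\beta)$ and $v_i=w_ir_i^{\alpha-2}$. After symmetrization the left side equals $\frac12\sum_{i,j}v_iv_jD_{ij}$, where

$$D_{ij}=r_i^2+r_j^2-(r_i^{2-\alpha}+r_j^{2-\alpha})\|x_i-x_j\|^\alpha.$$

Young's inequality and (A.8) give

$$\begin{aligned}(r_i^{2-\alpha}+r_j^{2-\alpha})\|x_i-x_j\|^{\alpha}&\le\beta\|x_i-x_j\|^2+(1-\beta)(r_i^{2-\alpha}+r_j^{2-\alpha})^q\\&\le\beta\|x_i-x_j\|^2+(1-\beta)(r_i^2+r_j^2+2\lambda r_ir_j).\end{aligned}$$

Hence, for $i\ne j$,

$$\tfrac12D_{ij}\ge\beta\langle x_i,x_j\rangle-(1-\beta)\lambda r_ir_j.$$

On the diagonal, $\frac12D_{ii}=\beta\langle x_i,x_i\rangle+(1-\beta)r_i^2$. Now sum, use $v_ir_i=y_i$, and discard the nonnegative term $\beta\|\sum v_ix_i\|^2$. □

In the last two lemmas we identify the plane with $\mathbb C$. For atoms $x_j\ne0$ and $m_j=w_j|x_j|^\alpha$ we write

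$$V(x)=R(x)-R(0)=\sum_jm_j\big(|1-x/x_j|^\alpha-1\big).\tag{A.10}$$

The weights need not be normalized. The letters $c,C$ denote positive absolute constants whose values may change.

LEMMA A.4. *For $0<\alpha\le1$, the loss $|t-\theta|^\alpha$ in the plane violates* (MP$_k$) *for some $k\le C\alpha^{-1}\log(2/\alpha)$.*

PROOF. Let $n=\lceil40/\alpha\rceil$ and $N=\lceil\log_2(7/\alpha)\rceil$. For $l=0,\dots,N$, place $n$ atoms at $2^{-l}$ times the $n$th roots of unity, each with $m_j=8^{-l}/n$. We show that $V>0$ at every atom. By symmetry it suffices to take $x=2^{-\ell}$ with $0\le\ell\le N$.

We use the inequality $e^y-1\ge y+\frac12y_+^2$ with $y=\alpha\log|1-x/x_j|$. For $l\ne\ell$, the product of $|1-x/x_j|$ over circle $l$ is $|1-2^{n(l-\ell)}|$. For $l=\ell$, the product over the atoms other than $x$ is $n$. The atom $x$ and the linear terms thus contribute as follows.

- Circle $\ell$ contributes at least $-8^{-\ell}/n$.
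- The circles $l<\ell$ together contribute at least $-8^{-\ell}(2\alpha/n)\sum_{i\ge1}8^i2^{-ni}\ge-8^{-\ell}/n$.
- The circles $l>\ell$ contribute nonnegative amounts. If $\ell<N$, circle $\ell+1$ contributes $8^{-\ell-1}(\alpha/n)\log(2^n-1)\ge8^{-\ell}\alpha/16$.

The negative contributions are at most $8^{-\ell}\alpha/20$ in total. This settles the case $\ell<N$.

For $\ell=N$ we use the quadratic terms of circle $0$. At least $n/4$ of its atoms have real part at most $-\frac12$, and for these $\log|1-x/x_j|\ge2^{-N-2}$. They contribute at least $\alpha^24^{-N}/128$. This exceeds $8^{-N}\alpha/20$, because $2^N\alpha\ge7$. □

The converse bound combines Lemma A.3 with the logarithmic energy estimate familiar from the proof of Harnack's inequality by Moser (1961).

LEMMA A.5. *There are absolute constants $\alpha_0,c>0$ with the following property. If $\alpha\le\alpha_0$ and $|t-\theta|^\alpha$ violates* (MP$_k$) *in the plane, then $k\ge c\,\alpha^{-1}\log(1/\alpha)$.*

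PROOF. We take $\alpha\le\frac14$ sufficiently small, and may assume $k\le\alpha^{-2}$. The global minimum of $R$ is attained at a point which is not an atom. We make it the origin, so that $V\ge0$ everywhere.

*Step 1: normalization and size of $V$.* Let $M(r)=\sum_{|x_j|\le r}m_j$. The ratio $M(r)/r^{1/2}$ attains its maximum. After rescaling the plane and the weights we have

$$M(1)=1,\qquad M(r)\le r^{1/2}\quad\text{for all }r>0.\tag{A.11}$$

Let $h(\rho)$ be the angular mean of $|1-\rho e^{i\phi}|^\alpha-1$. By Jensen's inequality, and by convexity in $\alpha$,

$$\alpha\log_+\rho\le h(\rho)\le(1+\rho^2)^{\alpha/2}-1\le4\alpha\min(\rho^2,\rho^{1/4}).$$

The mean of $V$ on the circle $|x|=r$ is $H(r)=\sum m_jh(r/|x_j|)$. Summing over dyadic annuli with (A.11) gives $H(r)\le C\alpha r^{1/2}$. Also $H(3)\ge\alpha$.

Since $V$ is nonnegative and subharmonic, the Poisson formula gives

$$V(x)\le3H(2|x|)\le C\alpha|x|^{1/2}.\tag{A.12}$$

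It follows that

$$V\ge\alpha/2\ \text{ on a part of the circle }|x|=3\text{ of angular measure at least }c.\tag{A.13}$$

Write $r_j=|x-x_j|$, $y_j=w_jr_j^{\alpha-1}$ and $W=\sum_jw_jr_j^{\alpha-2}$. Off the atoms, $\Delta V=\alpha^2W$. By (A.11), both $\sum_{|x_j|\le8}w_j$ and $\sum_{|x_j|>8}m_j/|x_j|$ are at most $C$. For $|x|\le4$ and $0<\sigma\le\frac12$ we therefore have

$$\sum_{r_j>\sigma}y_j\le\frac C\sigma,\qquad\sum_{r_j>\sigma}w_jr_j^{\alpha-2}\le\frac C{\sigma^2},\qquad\int_{|x|\le4}\ \sum_{r_j>\sigma}w_jr_j^{\alpha-2}\,dx\le C\log\frac1\sigma.\tag{A.14}$$

*Step 2: a pointwise bound.* Call an atom *near* $x$ if $r_j\le\alpha^2$. Call $x$ *crowded* if more than $1/(8\alpha)$ atoms are near it. Put $\varepsilon=\alpha^{5/4}$ and $B(x)=\sum_{\rm near}r_j^{-2}$.

Let $|x|\le4$, and suppose that $x$ is neither crowded nor an atom and that $W(x)>\alpha^{-6}$. We have $R(x_i)\ge R(0)$ and $\lambda\le\alpha$. So Lemma A.3 and (A.14) give

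$$VW\ge\frac12\sum_jy_j^2-\alpha\Big(\sum_jy_j\Big)^2\ge\frac14\sum_{\rm near}y_j^2-C\alpha^{-3}.$$

By (A.14), the near atoms account for at least half of $W$. The Cauchy–Schwarz inequality then gives $W^2/4\le B\sum_{\rm near}y_j^2$. Hence $V\ge W/(16B)-C\alpha^3$, and

$$\frac{\Delta V}{V+\varepsilon}\le16\alpha^2B.\tag{A.15}$$

For the points with $W\le\alpha^{-6}$, use (A.14) with $\sigma=\alpha^4$. The discs of radius $\alpha^4$ about the atoms have total area at most $\pi k\alpha^8$. So

$$\int_{|x|\le4,\ W\le\alpha^{-6}}\frac{\Delta V}{V+\varepsilon}\,dx\le\frac{\alpha^2}\varepsilon\Big(\pi k\alpha^2+C\log\frac1\alpha\Big)\le C.\tag{A.16}$$

*Step 3: an upper bound for the energy.* Choose a maximal family of crowded points with mutual distances greater than $2\alpha^2$. It has at most $8\alpha k$ members, and every crowded point is within $2\alpha^2$ of a member. Let $\chi$ be the minimum of the following Lipschitz functions with values in $[0,1]$:

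- one function that equals $1$ for $|x|\le3$ and $0$ for $|x|\ge4$;
- for each member of the family, a function that equals $0$ within distance $2\alpha^2$ of it, equals $1$ beyond distance $4\alpha^2$, and is linear in the distance in between;
- for each atom, a function that equals $0$ for $r_j\le e^{-2/\alpha}$, equals $1$ for $r_j\ge e^{-1/\alpha}$, and is linear in $\log r_j$ in between.

Each function of the first two kinds has Dirichlet integral at most $C$. Each of the third kind has Dirichlet integral $2\pi\alpha$. Thus

$$\int|\nabla\chi|^2\le C(1+\alpha k),\qquad\int\chi^2\alpha^2B\le\alpha^2k\cdot2\pi\cdot\frac2\alpha=4\pi\alpha k.$$

The function $\psi=\log(V+\varepsilon)$ is smooth near the support of $\chi$, where it satisfies $\Delta\psi=\Delta V/(V+\varepsilon)-|\nabla\psi|^2$. Multiply by $\chi^2$ and integrate by parts. With (A.15) and (A.16) we get

$$\int\chi^2|\nabla\psi|^2\le4\int|\nabla\chi|^2+2\int\chi^2\frac{\Delta V}{V+\varepsilon}\le C(1+\alpha k).\tag{A.17}$$

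*Step 4: a lower bound for the energy.* Consider the radial segments from $|x|=\alpha^{1/2}$ to $|x|=3$. On this annulus $\chi=1$ outside a family of discs whose radii sum to at most $ke^{-1/\alpha}+32k\alpha^3\le C\alpha$. The segments meeting these discs have angular measure at most $C\alpha^{1/2}$.

By (A.13), there remains a set of segments of angular measure at least $c$ on which $\chi=1$ and at whose outer end $V\ge\alpha/2$. At the inner end $V\le C\varepsilon$, by (A.12). So $\psi$ increases by at least $\frac14\log(1/\alpha)-C$ along each of these segments. The Cauchy–Schwarz inequality gives, on each of them,

$$\int_{\alpha^{1/2}}^3|\partial_r\psi|^2\,r\,dr\ge\frac{[\frac14\log(1/\alpha)-C]^2}{\log(3\alpha^{-1/2})}\ge c\log\frac1\alpha.$$

Integrating over the angle and comparing with (A.17), we obtain $c\log(1/\alpha)\le C(1+\alpha k)$. For sufficiently small $\alpha$ this proves the lemma. □
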